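# Suboptimality of Under-bagging Nearest Neighbors for Imbalanced Classification with Two Rare Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hang, Cai, Yang and Lin proved that under-bagging $k$-nearest neighbors is nearly minimax optimal for the arithmetic mean (AM) of recalls, with constants that depend on the class priors. In this paper, we keep their assumptions and determine that dependence. We find the worst-case AM regret of the algorithm, up to constants free of the priors, as a function of the number of neighbors $k$, the sub-sample size $s$ and the number of rounds $B$. We also find the minimax regret, which depends on the two smallest priors and has a phase transition in the margin exponent. It follows that under-bagging can be tuned to be rate optimal if and only if at most one class is rare. With two rare classes, a single distribution forces a polynomial loss for all admissible $(k,s,B)$. The loss is removed by a rule whose neighborhoods grow where the rare classes concentrate.

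## 1 Introduction

A common way to handle imbalanced data is to sub-sample the large classes until all classes have the same size, and then to apply a standard classifier. Under-bagging repeats this step and averages the results. Hang, Cai, Yang and Lin [9] analyzed it for $k$-nearest neighbors ($k$-NN). For uniform features on $[0,1]^d$, an $\alpha$-Hölder posterior and margin exponent $\beta$, they obtained an AM regret of order $(\log n/n)^{\alpha(1+\beta)/(2\alpha+d)}$ and a lower bound of the same polynomial order.

Their constants depend on the priors, so these bounds do not say what happens when the imbalance is severe. Later work on vanishing priors [1, 7, 15] treats two classes under assumptions that keep the class densities bounded. In that setting, under-sampling can be minimax optimal [7].

In this study, we show that under the assumptions of [9] the answer changes once two classes are rare. Let $\pi_1\le\pi_2$ be the two smallest priors. Our contributions are the following.

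*(i)* We prove matching upper and lower bounds for under-bagging $k$-NN for every $B$, every $s$ and every $k\le s/2$. The effective sample size is $N=n\pi_1^{1+d/\alpha}$, which can be far below the minority sample size.

*(ii)* We determine the minimax AM regret up to constants, for all $n$ and all priors. It has three regimes, separated at $\beta=\alpha/(\alpha+d)$.

*(iii)* We construct one distribution on which every admissible tuning of under-bagging exceeds the minimax rate by a power of $\min\{1/\pi_2,N\}$. For $\beta\ge1$, the ordinary class-weighted $k$-NN is optimal up to at most one logarithm. Hence reweighting can beat resampling by a polynomial factor.

For example, take three classes, $d=\alpha=\beta=1$ and $\pi_1=\pi_2=n^{-1/4}$.

| Classifier | Order of the worst-case AM regret |
|---|---|
| Under-bagging with the parameters of [9, Theorem 3] | $1$ |
| Under-bagging with the best parameters | $n^{-1/4}$ |
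| Class-weighted $k$-NN | at most $n^{-1/3}\log n$ |
| Minimax rule | $n^{-1/3}$ |

Sections 2 and 3 fix the notation and the algorithms. Section 4 states the main results and relates them to the literature. Section 5 presents the error analysis, and Section 6 contains the proofs.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X=[0,1]^d$, and let $|A|$ be the volume of $A$. For $x\in\mathcal X$, put $B_r(x)=\{y\in\mathcal X:\|y-x\|\le r\}$, where the norm is Euclidean. Thus $|B_r(x)|\asymp\min\{r,1\}^d$. For random variables, $\|\cdot\|_q$ is the $L_q$-norm.

The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ may depend on $d$, the number of classes $M$, the parameters of Assumption 1 and $q$. **They never depend on $n$, the priors, or $(k,s,B)$.**

If $J$ is a sum of independent Bernoulli variables with mean $\mu$, the Bernstein and Chernoff inequalities give

$$\|J-\mu\|_q\lesssim1+\sqrt\mu,\qquad \mathrm P(J\le\mu/2)\le e^{-\mu/8},\qquad \mathrm P(J\ge2\mu)\le e^{-\mu/3}.\tag{1}$$

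### 2.2 Imbalanced Classification

We observe $n$ independent pairs $(X_i,Y_i)$ from a distribution $\mathrm P$ on $\mathcal X\times\{1,\dots,M\}$, $M\ge2$, whose feature marginal is uniform. Let $\eta_m(x)=\mathrm P(Y=m\mid X=x)$ and $\pi_m=\mathrm P(Y=m)$, with $0<\pi_1\le\dots\le\pi_M$. The class densities, their sum and the weighted posterior are

$$p_m=\eta_m/\pi_m,\qquad G=\sum_mp_m,\qquad \eta^w_m=p_m/G.$$

Note that $1\le G\le1/\pi_1$ and $\int G=M$. Put $\Delta_m=\max_j\eta_j^w-\eta^w_m$, and let $\Delta$ be the gap between the two largest entries of $\eta^w$.

The AM measure of a classifier $f$ is $M^{-1}\sum_m\mathrm P(f(X)=m\mid Y=m)$, see [12]. Its distance from the best possible value is the AM regret

$$\mathfrak R(f)=\frac1M\int_{\mathcal X}\big(\max_mp_m(x)-p_{f(x)}(x)\big)\,dx=\frac1M\int_{\mathcal X}G(x)\Delta_{f(x)}(x)\,dx.\tag{2}$$

Let $n_m$ be the size of class $m$, let $n_{(1)}=\min_mn_m$, and let $\rho=Mn_{(1)}/n$ be the imbalance ratio. We write $\mathbf Y=(Y_1,\dots,Y_n)$. By (1), the event

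$$\mathcal E=\{n\pi_m/2\le n_m\le2n\pi_m\text{ for all }m\}$$

has probability at least $1-2Me^{-n\pi_1/8}$.

## 3 Main Algorithms

Ties between labels are broken by a fixed rule.

### 3.1 Under-bagging $k$-NN Classifier

This is the algorithm of [9]. For $b=1,\dots,B$, observation $i$ enters bag $b$ independently with probability $s/(Mn_{Y_i})$. Let $\mathcal N_k^b(x)$ index the $k$ points of bag $b$ nearest to $x$, or the whole bag if it has fewer than $k$ points. Define

$$\widehat\eta_m(x)=\frac1{kB}\sum_{b=1}^B\#\{i\in\mathcal N_k^b(x):Y_i=m\},\qquad \widehat f^{\rm ub}(x)=\arg\max_m\widehat\eta_m(x).$$

We call $(k,s,B)$ *admissible* if $k$ and $B$ are positive integers and $2k\le s\le\rho n$. The upper restriction is that of [9], and the lower one ensures that a typical bag has $k$ points. Plain under-sampling is the case $B=1$, $s=\rho n$.

### 3.2 Class-weighted $k$-NN Classifier

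Let $K_m(x)$ count the points of class $m$ among the $k$ nearest neighbors of $x$ in the full sample. As in [1, 10], put $\widehat f^{\rm cw}(x)=\arg\max_mK_m(x)/n_m$.

### 3.3 Expanding-radius Classifier

Let $l=\lfloor n_{(1)}/2\rfloor$ and $h_0=(n_{(1)}/n^2)^{1/(2\alpha+d)}$. Form two balanced sub-samples, one from the first $l$ observations of each class and one from the next $l$. If $l=0$, predict arbitrarily. Otherwise, given $x$:

1. Count the points of the first sub-sample in $B_{h_0}(x)$, divide by $l\,|B_{h_0}(x)|$, and truncate the result to $[1,n/n_{(1)}]$. Call it $\widehat G(x)$.
2. Put $\widehat h=h_0\,\widehat G(x)^{1/(2\alpha+d)}$.
3. Let $\widehat f^{\rm er}(x)$ be the most frequent label of the second sub-sample in $B_{\widehat h}(x)$.

The radius increases with the density of the balanced data. The radius of under-bagging $k$-NN decreases with it.

## 4 Theoretical Results and Statements

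We work under the conditions of [9].

**Assumption 1.** Let $\alpha\in(0,1]$ and $\beta,c_L,c_\beta>0$.

*(i)* **[Smoothness]** $|\eta_m(x)-\eta_m(x')|\le c_L\|x-x'\|^\alpha$ for all $m,x,x'$.

*(ii)* **[Margin]** $|\{x:\Delta(x)\le t\}|\le c_\beta t^\beta$ for all $t>0$.

Let $\mathcal P(\pi)$ be the set of such distributions with prior vector $\pi$. Throughout, $\alpha\beta\le1$, and $c_\beta$ is at least a constant $c_*(\alpha,\beta,d,M,c_L)$ fixed in Lemma 2.

The first restriction loses nothing, because $\mathcal P(\pi)$ is empty when $\alpha\beta>1$. Indeed, the $p_m$ have equal integrals and $\Delta\not\equiv0$, so some function $p_m-\max_{j\ne m}p_j$ takes both signs. It therefore has a zero on each of the parallel segments joining two small balls. It is Hölder and dominates $\Delta$ in absolute value, so $|\{\Delta\le t\}|$ is at least of order $t^{1/\alpha}$ as $t\to0$. This is the crossing argument of [2].

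The rates are expressed through

$$N=n\pi_1^{1+d/\alpha},\qquad \varepsilon=\max\{N,1\}^{-\frac{\alpha}{2\alpha+d}},\qquad H=\pi_2^{-\frac d{\alpha+d}},\qquad\theta=\frac{\alpha+d}{2\alpha+d},\qquad\beta_0=\frac\alpha{\alpha+d}.$$

Up to a constant, $H$ is the greatest height that two class densities can reach together. We write $C_0$ for a sufficiently large constant.

### 4.1 Results on Convergence Rates for the Under-bagging $k$-NN Classifier

**Theorem 1.** *Let $n\pi_1\ge C_0$. On $\mathcal E$, every admissible $(k,s,B)$ satisfies*

$$\sup_{\mathrm P\in\mathcal P(\pi)}\mathbb E\big[\mathfrak R(\widehat f^{\rm ub})\mid\mathbf Y\big]\asymp v(\tau)+\min\{1,\lambda\}^{1+\beta},$$

*where*

$$v(t)=\min\{1,\ t,\ Ht^{1+\beta}\},\qquad\tau^2=\frac s{k\rho n}+\frac1{kB},\qquad\lambda=\frac1{\pi_1}\Big(\frac ks\Big)^{\alpha/d}.$$

Here $\tau$ is the noise level of the vote and $\lambda$ is its bias. Once $H\ge\tau^{-\beta}$, the margin condition no longer reduces the effect of the noise.

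The next theorem optimizes over the parameters. Its lower bound holds even if they are chosen with knowledge of the distribution.

**Theorem 2.** *Let $N\ge C_0$ and*

$$\Phi^{\rm ub}=\min\Big\{H^{\frac{2\alpha}{2\alpha+d}}\varepsilon^{1+\beta},\ N^{-\frac{\alpha(1+\beta)}{2\alpha(1+\beta)+d}}\Big\}.$$

*There is a single $\mathrm P\in\mathcal P(\pi)$, depending on $n$ and $\pi$, such that on $\mathcal E$,*

$$\inf_{(k,s,B)\ \rm admissible}\mathbb E\big[\mathfrak R(\widehat f^{\rm ub})\mid\mathbf Y\big]\gtrsim\Phi^{\rm ub}.$$

*Conversely, with $B=1$, $s=\rho n$ and a suitable $k$, this conditional expectation is $\lesssim\Phi^{\rm ub}$ on $\mathcal E$, uniformly over $\mathcal P(\pi)$.*

### 4.2 Results on Minimax Convergence Rates

**Theorem 3.** *For all $n\ge1$ and all priors,*

$$\inf_{\widehat f}\sup_{\mathrm P\in\mathcal P(\pi)}\mathbb E\,\mathfrak R(\widehat f)\asymp\Phi^*:=\begin{cases}\varepsilon^{1+\beta},&\beta>\beta_0,\\[2pt] \varepsilon^{1+\beta}\log\big(2\min\{H,1/\varepsilon\}\big),&\beta=\beta_0,\\[2pt] \min\big\{H^{1-\theta(1+\beta)}\varepsilon^{1+\beta},\ \varepsilon^{1/(1-\theta\beta)}\big\},&\beta<\beta_0.\end{cases}$$

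*The infimum is over all possibly randomized classifiers, and $\widehat f^{\rm er}$ attains the rate.*

**Corollary 1.** *There is $c>0$ such that, for $N\ge C_0$,*

$$\min\{1/\pi_2,N\}^c\lesssim\Phi^{\rm ub}/\Phi^*\lesssim1/\pi_2.$$

*Hence, along any sequence of priors with $N\to\infty$, under-bagging $k$-NN can be tuned to the minimax rate if and only if $\pi_2$ stays bounded away from zero.*

For $\beta\ge1$, reweighting already removes the polynomial loss.

**Theorem 4.** *Let $N\ge1$ and $k=\lceil\varepsilon^{-2}/\pi_1\rceil$. Uniformly over $\mathcal P(\pi)$, we have $\mathbb E\,\mathfrak R(\widehat f^{\rm cw})\lesssim\Phi^*$ if $\beta>1$, and $\mathbb E\,\mathfrak R(\widehat f^{\rm cw})\lesssim\Phi^*\log(2/\varepsilon)$ if $\beta=1$.*

### 4.3 Comments and Discussions

#### 4.3.1 Comments on the Parameters of Under-bagging

For fixed priors, Theorem 1 shows that the expected regret has worst-case order $n^{-\alpha(1+\beta)/(2\alpha+d)}$ exactly when $s/k\asymp n^{d/(2\alpha+d)}$ and $Bs\gtrsim n$. So the number of rounds prescribed in [9] cannot be reduced in order. Also, $k=1$ suffices in every dimension, whereas [9, Corollary 1] gives a polynomially slower rate for $d<2\alpha$.

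For vanishing priors, the choice $k/s=(\log(\rho n)/(\rho n))^{d/(2\alpha+d)}$ of [9] is uniformly consistent only if $n\pi_1^{3+d/\alpha}\to\infty$. By Theorem 3, uniform consistency is possible exactly when $n\pi_1^{1+d/\alpha}\to\infty$. This does not contradict [9], where the priors are fixed.

#### 4.3.2 Comparison with Previous Work

Chatterji, Haque and Hashimoto [7] show that under-sampling is minimax optimal for two Lipschitz class densities on an interval. Singh and Khim [15] and Aghbalou, Portier and Sabourin [1] study binary $k$-NN with a vanishing prior and a smooth rescaled posterior. Xia and Klusowski [17] give upper bounds for binary empirical risk minimization after rebalancing. Khim, Xu and Singh [10] analyze class-weighted $k$-NN with several classes. To our knowledge, neither the dependence on $\pi_2$ nor a polynomial gap between under-bagging and class-weighted $k$-NN has appeared before.

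The analyses of bagged nearest neighbors in [3, 14], and of its under-sampled version in [11], concern $k=1$ and infinitely many rounds. Lower bounds for plain $k$-NN through anti-concentration of the vote appear in [6]. Here the vote has random weights that depend on the labels, and we need its fluctuations for all $k$ and $B$.

A global $k$ is known to be suboptimal when the feature density has low-density tails [5, 8, 18]. Our features are uniform, and the balanced density $G/M$ is bounded below. The loss comes from peaks that the resampling itself creates. The radius of $\widehat f^{\rm er}$ follows the density-dependent bandwidth principle of Patschkowski and Rohde [13], and choosing a neighborhood from a pilot count is an idea used in [18]. The minimax lower bound is a multi-scale form of the hypercube argument in [2].

#### 4.3.3 Comments on the Scope

The margin condition of [9] is stated under the feature marginal, and this matters. If it is imposed under the density $G/M$ instead, the proofs below give the bound $(\tau+\lambda)^{1+\beta}$, so retuned under-bagging reaches $\varepsilon^{1+\beta}$. The parameters in Theorem 2 may depend on the distribution and the labels, but not on the observed features. The rule $\widehat f^{\rm er}$ uses $\alpha$, but neither $\beta$ nor $\pi$.

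## 5 Error Analysis

A uniform bound on the estimated posterior is too coarse here. We allow the error to depend on $G(x)$.

**Proposition 1.** *Let $\mathrm P\in\mathcal P(\pi)$, and let $t:[1,\infty)\to(0,\infty)$ be nonincreasing. Suppose that a random classifier satisfies*

$$\mathrm P(\widehat f(x)=m)\lesssim\big(t(G(x))/\Delta_m(x)\big)^{2+\beta}\quad\text{whenever }\Delta_m(x)>0.\tag{3}$$

*Then, for every $K\in[1,H]$,*

$$\mathbb E\,\mathfrak R(\widehat f)\lesssim\sum_{j\ge0:\,2^j\le K}2^j\,t(2^j)^{1+\beta}+t(K)\,\mathbf 1\{K<H\}.$$

In the rest of this section we condition on labels in $\mathcal E$, and fix admissible parameters and a point $x$. Put

$$\sigma=s/M,\qquad F_m(r)=\int_{B_r(x)}p_m,\qquad F=\sum_mF_m,\qquad\Lambda=\sigma F.$$

Thus $\Lambda(r)$ is the expected number of points of one bag in $B_r(x)$, and $\Lambda(\infty)=s$. Let $R_j$ be the distance from $x$ to the $j$-th nearest point of the first bag, with $R_j=\infty$ if there is none. Write $R=R_k$.

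### 5.1 Bounding the Mean of the Vote

**Proposition 2.** *For every class $m$,*

$$0\le\mathbb E\,\widehat\eta_m(x)-\frac\sigma k\,\mathbb EF_m(R)\le\frac2{n_m}.$$

*Moreover, $k/8\le\mathbb E\Lambda(R)\le k$ and $\|\Lambda(R_{k+1})\|_q\lesssim k$ for every $q\ge1$.*

### 5.2 Bounding the Fluctuations of the Vote

**Proposition 3.** *For $q\ge2$, we have $\|\widehat\eta_m(x)-\mathbb E\,\widehat\eta_m(x)\|_q\le C_q\tau$, where $C_q$ depends only on $q$.*

**Proposition 4.** *Suppose that $n_1\ge6$ and*

$$0.99\le p_m\le2p_1\le4p_2\quad\text{on }\mathcal X\text{ for all }m.\tag{4}$$

*Then $D=\widehat\eta_1(x)-\widehat\eta_2(x)$ satisfies $\mathrm P(D\le\mathbb ED-c_1\tau)\ge c_1$, where $c_1>0$ depends only on $M$.*

### 5.3 Bounding the Regret from Below

The hard distribution has two small regions. In the first, classes 1 and 2 form a common peak and are nearly tied, so that noise is costly. In the second, the best label oscillates, so that wide neighborhoods are costly.

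**Proposition 5.** *Let $n\pi_1\ge C_0$ and $u_1,u_2\in(0,1]$. There is $\mathrm P\in\mathcal P(\pi)$ such that, on $\mathcal E$ and for all admissible parameters,*

$$\mathbb E\big[\mathfrak R(\widehat f^{\rm ub})\mid\mathbf Y\big]\gtrsim v(u_1)\,\mathbf 1\{\tau\ge u_1\}+u_2^{1+\beta}\,\mathbf 1\{\lambda\ge u_2\}.$$

## 6 Proofs

We begin with the general reduction. Section 6.1 analyzes the vote, Section 6.2 constructs the hard distributions, and Sections 6.3 and 6.4 prove the main results.

**Proof of Proposition 1.** Write $t=t(G(x))$. Every positive $\Delta_m$ is at least $\Delta$, so (3) gives

$$\mathbb E\,\Delta_{\widehat f(x)}(x)\lesssim t\min\{1,t/\Delta(x)\}^{1+\beta}.$$

For every $u>0$, the margin condition yields

$$\int\min\{1,u/\Delta\}^{1+\beta}\le\int_0^1c_\beta\big(uz^{-1/(1+\beta)}\big)^\beta dz\lesssim u^\beta.$$

Hence the set $\{2^j\le G<2^{j+1}\}$ contributes $\lesssim2^jt(2^j)^{1+\beta}$ to the expectation of (2). Since $\int G=M$, the set $\{G\ge K\}$ contributes $\lesssim t(K)$. This proves the claim for $K<H$.

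Let $K=H$. Hölder continuity gives $\pi_m=\int\eta_m\gtrsim(\max\eta_m)^{1+d/\alpha}$, so $p_m\le CH$ for $m\ge2$. On $\{G\ge4MCH\}$ we thus have $\eta_1^w\ge3/4$ and $\Delta\ge1/2$. This set contributes $\lesssim\min\{t(1),t(1)^{2+\beta}\}\le t(1)^{1+\beta}$. Boundedly many dyadic levels lie between $H$ and $4MCH$, and each contributes at most a constant times the last term of the sum. ∎

### 6.1 Proofs Related to Sections 5.1 and 5.2

Let $a_m=\sigma/n_m$, $a=\max_ma_m\le1$ and $\nu=a+1/B$. Since $s\ge2k$ and the labels lie in $\mathcal E$,

$$\tau^2=\frac\nu k\ge\frac2{Mn_{(1)}},\qquad a\le4a_1.\tag{5}$$

Let $Z_i^b$ indicate that observation $i$ enters bag $b$. Put $\bar Z_i=B^{-1}\sum_bZ_i^b$ and $d_i=\|X_i-x\|$. The variables $W_i=(X_i,Z_i^1,\dots,Z_i^B)$ are independent, and the $d_i$ are almost surely distinct. A superscript $-i$ means that observation $i$ has been deleted, with all acceptance probabilities unchanged. We omit the bag index for the first bag.

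The function $\Lambda$ is continuous and increases strictly until it reaches $s$. Define $r_1<r_2$ by

$$\Lambda(r_1)=k/4,\qquad\Lambda(r_2)=3s/4.$$

By Markov's inequality, $\mathrm P(R\le r_1)\le1/4$.

**Proof of Proposition 2.** Observation $i$ lies in $\mathcal N_j$ exactly when it is accepted and $d_i<R_j^{-i}$. Hence

$$\mathrm P(i\in\mathcal N_j)=a_{Y_i}\,\mathbb EF_{Y_i}(R_j^{-i}).\tag{6}$$

Also, $R_j^{-i}$ equals $R_{j+1}$ if $i\in\mathcal N_j$, and equals $R_j$ otherwise. Summing (6) over $i$ gives

$$\mathbb E\Lambda(R_j)\le\mathbb E\,\#\mathcal N_j\le\mathbb E\Lambda(R_{j+1}).$$

Therefore $\mathbb E\Lambda(R)\le k$ and, with $\mathcal N_0=\emptyset$,

$$\mathbb E[\Lambda(R_{k+1})-\Lambda(R_k)]\le\mathbb E[\#\mathcal N_{k+1}-\#\mathcal N_{k-1}]\le2.$$

Summing (6) over class $m$ only gives

$$k\,\mathbb E\,\widehat\eta_m(x)-\sigma\,\mathbb EF_m(R)=\frac\sigma{n_m}\mathbb E\big[\#\{i\in\mathcal N_k:Y_i=m\}\,(F_m(R_{k+1})-F_m(R_k))\big].$$

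The right side lies in $[0,2k/n_m]$, which is the first claim.

Next, $\mathbb E\Lambda(R)\ge(k/4)\mathrm P(R>r_1)\ge k/8$. Finally, for $2k\le z<s$, the event $\Lambda(R_{k+1})>z$ forces a Bernoulli sum of mean $z$ to be at most $k$. By (1), its probability is at most $e^{-z/8}$. For $z\ge s$ the event is empty. The moment bound follows. ∎

**Proof of Proposition 3.** We use the following consequence of [4, Theorem 2]. Let $\Xi$ be a function of independent variables $W_1,\dots,W_n$, and let $\Xi_i'$ be its value when $W_i$ is replaced by an independent copy. For $q\ge2$ and a universal constant $C$,

$$\|\Xi-\mathbb E\Xi\|_q^2\le Cq\,\|\mathcal V\|_{q/2},\qquad\mathcal V=\sum_i\mathbb E[(\Xi-\Xi_i')^2\mid W_1,\dots,W_n].$$

Take $\Xi=\widehat\eta_m(x)$. Deleting observation $i$ changes $\Xi$ by at most

$$V_i=\frac1{kB}\sum_b\mathbf 1\{i\in\mathcal N_k^b\}\le\frac{\bar Z_i}k.$$

Consequently,

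$$\mathcal V\le\frac2k\Big(\sum_iV_i\bar Z_i+\sum_i\mathbb E\big[V_i\bar Z_i\mid(W_j)_{j\ne i}\big]\Big).$$

The first sum is the average over $b$ of $k^{-1}\sum_{i\in\mathcal N_k^b}\bar Z_i$. Given the features and bag $b$, each $\bar Z_i$ is stochastically dominated by $(1+\mathrm{Bin}(B,a))/B$. By (1) and Minkowski's inequality, this sum has $L_{q/2}$-norm $\lesssim\nu$.

For the second sum, use $\mathbb E[Z_i^b\bar Z_i]\le a_{Y_i}\nu$ and $R_k^{b,-i}\le R_{k+1}^b$. They bound it by $\nu(kB)^{-1}\sum_b\Lambda(R_{k+1}^b)$, whose norm is $\lesssim\nu$ by Proposition 2. Hence $\|\mathcal V\|_{q/2}\lesssim\nu/k=\tau^2$. ∎

**Lemma 1.** *Under the conditions of Proposition 4, $|B_{r_2}(x)|\le4/5$ and $F_1(r_2)\le4/5$. Moreover, $\mathrm P(r_1<R'\le r_2)\ge1/4$, both for $R'=R$ and for $R'=R^{-i}$ with $Y_i=1$.*

**Proof.** Since $p_m\ge0.99$, each $F_m(r)$ is within $0.01$ of $|B_r(x)|$. The $F_m(r_2)$ have average $3/4$, which gives the first two claims.

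With or without observation $i$, the number of bag points in $B_{r_2}(x)$ has mean $\mu\ge3s/4-a_1\ge2s/3\ge4k/3$ and variance at most $\mu$. By Cantelli's inequality, it is at most $k-1$ with probability at most

$$\frac{\mu}{\mu+(\mu/4+1)^2}\le\frac12.$$

Since $\mathrm P(R'\le r_1)\le1/4$, the last claim follows. ∎

**Proof of Proposition 4.** We show that $D$ is correlated with a sum of independent variables. All constants in this proof depend only on $M$.

Fix $i$ with $Y_i=1$. Let $e$ equal $1$ or $-1$ if the $k$-th nearest point of the first bag without $i$ has label 1 or 2, respectively. Put $e=0$ in all other cases. Let $\mathcal A=\{r_1<R^{-i}\le r_2\}$.

*Step 1: the last neighbor often has a label other than 1.* For $m=1,2$, choose an observation $i_m\ne i$ of class $m$. Let $P_m(r)$ be the probability that exactly $k-1$ bag points other than $i$ and $i_m$ lie in $B_r(x)$. Then

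$$\mathrm P(\mathcal A,\,e=1)=(n_1-1)a_1\int_{r_1}^{r_2}P_1\,dF_1,\qquad\mathrm P(\mathcal A,\,e=-1)=\sigma\int_{r_1}^{r_2}P_2\,dF_2.$$

Let $J$ count the bag points other than $i,i_1,i_2$ in $B_r(x)$, and put $z_m=a_mF_m(r)$. We have

$$P_1=(1-z_2)\mathrm P(J=k-1)+z_2\mathrm P(J=k-2),$$

and $P_2$ is the same expression with $z_1$ in place of $z_2$. By (4), (5) and Lemma 1, $z_2\le8z_1$ and $1-z_1\ge1/5$ for $r\le r_2$. Thus $P_1\le8P_2$. Since $dF_1\le2\,dF_2$, we obtain $\mathrm P(\mathcal A,e=1)\le16\,\mathrm P(\mathcal A,e=-1)$. By Lemma 1,

$$\mathrm P(\mathcal A,\,e\ne1)\ge1/68.\tag{7}$$

*Step 2: a covariance bound.* If observation $i$ is accepted and $d_i<R^{-i}$, inserting it raises the vote difference of that bag by $(1-e)/k$. Otherwise it has no effect. Hence

$$\mathbb E[D\mid W_i]=\mathbb ED^{-i}+\bar Z_i\,\phi(d_i),\qquad\phi(r)=k^{-1}\mathbb E\big[(1-e)\mathbf 1\{r<R^{-i}\}\big]\ge0.$$

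For fixed $r$, the covariance of $\mathbf 1\{d_i<r\}$ and $\mathbf 1\{d_i\le r_1\}$ is $F_1(\min\{r,r_1\})-F_1(r)F_1(r_1)$. This is nonnegative, and it is at least $F_1(r_1)/5$ when $r_1<r\le r_2$.

Put $T_i=\bar Z_i\mathbf 1\{d_i\le r_1\}$. The independence of $\bar Z_i$ and $d_i$, together with (7), gives

$$\mathrm{Cov}(D,T_i)\ge\mathbb E\bar Z_i^2\cdot\mathrm{Cov}\big(\phi(d_i),\mathbf 1\{d_i\le r_1\}\big)\gtrsim\mathbb E\bar Z_i^2\,F_1(r_1)/k.$$

By (4), $\sigma F_1(r_1)\asymp k$. By (5) and (1),

$$\mathbb E\bar Z_i^2=a_1\Big(a_1+\frac{1-a_1}B\Big)\asymp a_1\nu,\qquad\mathbb E\bar Z_i^4=a_1\mathbb E[\bar Z_i^3\mid Z_i^1=1]\lesssim a_1\nu^3.$$

Therefore $T=\sum_{i:Y_i=1}(T_i-\mathbb ET_i)$ satisfies

$$\mathrm{Cov}(D,T)\gtrsim\nu,\qquad\mathbb ET^4\lesssim(k\nu)^2+k\nu^3\lesssim(k\nu)^2.$$

*Step 3: anti-concentration.* Let $D_0=D-\mathbb ED$. Hölder's inequality gives $\|D_0\|_{4/3}\gtrsim\nu/\sqrt{k\nu}=\tau$. Since $\|D_0\|_{4/3}^2\le\|D_0\|_1\|D_0\|_2$, Proposition 3 yields $\|D_0\|_1\gtrsim\tau$. The negative part of $D_0$ thus has mean $\|D_0\|_1/2\gtrsim\tau$ and second moment $\lesssim\tau^2$. The Paley–Zygmund inequality completes the proof. ∎

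### 6.2 Proofs Related to Section 5.3

#### 6.2.1 Construction of the Hard Distributions

A *block* is a pair $(H_j,u_j)$ with $1\le H_j\le H$ and $0<H_ju_j^\beta\le1$. It describes a peak with height of order $H_j$, on which classes 1 and 2 have a relative gap of order $u_j$. We use two types of families.

**Type A.** Any two blocks.

**Type B.** The blocks $H_j=2^j$, $u_j=\varepsilon2^{-j\theta}$ with $1\le2^j\le H_*$. Here $H_*=1$ if $\beta>\beta_0$, and $H_*=\min\{H,\varepsilon^{-\beta/(1-\theta\beta)}\}$ otherwise.

Define the lengths

$$\ell_j=u_j^{\beta/d},\qquad\omega_j=(\pi_2H_j)^{1/\alpha},\qquad h_j=(\pi_1H_ju_j)^{1/\alpha}.$$

Since $\pi_2H\le1$ and $\alpha\beta\le1$, we have $h_j\le\ell_j\le1$ and $\omega_j\le1$. Also, $H_j\ell_j^d\le1$ and $H_j\omega_j^d=(H_j/H)^{1+d/\alpha}\le1$. Both types satisfy

$$\sum_j\big(\ell_j+\omega_j+H_j\ell_j^d+H_j\omega_j^d\big)\lesssim1,\qquad\sum_ju_j^\beta\min\{1,t/u_j\}^{1/\alpha}\lesssim t^\beta\quad(t>0).\tag{8}$$

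With at most two blocks, this holds term by term. Otherwise $\beta\le\beta_0<1$, and the sums are bounded by geometric series, after splitting the second at $u_j=t$.

We fix small constants $r_0\le1/8$, $\gamma$, $\kappa$ and $\delta$, in this order. Implicit constants do not depend on one of these until it has been fixed. None of them depends on $c_\beta$.

*Background.* Call $\{y\in\mathcal X:\|y\|\le1/2\}$ the inner region and the rest of $\mathcal X$ the outer region. Let

$$w(y)=\min\big\{1,\big|2-4\|y\|\big|^\alpha\big\}$$

in the inner region. In the outer region, let $w$ be the negative constant multiple of this expression that makes $\int w=0$. Then $w$ is $\alpha$-Hölder, equals 1 on $B_{1/4}(0)$, and satisfies $|\{|w|\le t\}|\lesssim t^{1/\alpha}$.

*Peaks.* Choose cubes $Q_j$ of side $\gamma\ell_j$ whose closed $\gamma\omega_j$-neighborhoods $A_j$ are disjoint subsets of $B_{r_0}(0)$. For Type A, require the two neighborhoods to be more than $r_0/4$ apart. By (8), this is possible for small $\gamma$. Put

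$$\chi_j(y)=\Big(1-\Big(\frac{\mathrm{dist}(y,Q_j)}{\gamma\omega_j}\Big)^\alpha\Big)_+,\qquad S=1+\sum_j(H_j-1)\chi_j.$$

Again by (8),

$$\int_{\bigcup_jA_j}S\lesssim\gamma^d.\tag{9}$$

*Cells.* Cut $Q_j$ into $(2\lceil\ell_j/h_j\rceil)^d$ congruent cubes, called cells. Their side $\bar h_j$ lies in $[\gamma h_j/4,\gamma h_j/2]$. Give each cell $E$ a coefficient $\zeta_E$ with $\delta\le|\zeta_E|\le1$. In the inner region, let

$$\xi(y)=\begin{cases}-w(y),&y\notin\bigcup_jA_j,\\ -(1-\chi_j(y)),&y\in A_j\setminus Q_j,\\ \zeta_E\,u_j\big(\mathrm{dist}(y,\partial E)/\bar h_j\big)^\alpha,&y\in E\subset Q_j.\end{cases}$$

Set $(g,\psi)=(Sw,S\xi)$ in the inner region and $(g,\psi)=(\mu_1w,-\mu_2w)$ in the outer region, where $\mu_1,\mu_2$ are chosen so that $\int g=\int\psi=0$. In the inner region $|\psi|\le g$. Together with (9), this gives $1\le\mu_1\le2$ and $1/2\le\mu_2\le\mu_1$ for small $\gamma$.

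*Densities.* For $M=2$, where $S\le H\le2$, put

$$p_1=1+\kappa\pi_2\psi/4,\qquad p_2=1-\kappa\pi_1\psi/4.$$

For $M\ge3$, put

$$p_1=1+\kappa(g+\psi/4),\qquad p_2=1+\kappa g,\qquad p_m=1-\kappa\varphi-\tfrac\kappa2w\,\mathbf 1\{m=3\}\quad(m\ge3),$$

where

$$\varphi=\frac{(\pi_1+\pi_2)g+\pi_1\psi/4-\pi_3w/2}{1-\pi_1-\pi_2}.$$

In both cases $\int p_m=1$, $\sum_m\pi_mp_m=1$ and

$$p_1-p_2=\kappa\psi/4.\tag{10}$$

**Lemma 2.** *For small $\kappa$, these densities satisfy (4), $p_1\ge\kappa S/2$ and $p_m\le2S$. In the inner region, $p_1$ and $p_2$ are the two largest densities. For each fixed $\delta$, there is $c_*$ such that $\eta_m=\pi_mp_m$ defines a member of $\mathcal P(\pi)$ whenever $c_\beta\ge c_*$.*

**Proof.** *Size.* The functions $\pi_2g$, $\pi_1\psi$ and $w$ are bounded by constants, and $1-\pi_1-\pi_2\ge1/3$ when $M\ge3$. So for small $\kappa$ all densities lie in $[0.99,1.01]$, except possibly $p_1$ and $p_2$ on $\bigcup_jA_j$ when $M\ge3$. There $g=S$ and $|\psi|\le S$. The stated inequalities follow.

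*Smoothness.* The $\alpha$-Hölder seminorm of $H_j\chi_j$ is at most $\gamma^{-\alpha}/\pi_2$. The restriction of $\psi$ to one cell, extended by zero, has seminorm at most $H_ju_j\bar h_j^{-\alpha}\le4\gamma^{-\alpha}/\pi_1$.

The function $\psi$ is the sum of these cell terms, of $-w_++\mu_2w_-$, and of the functions $1-(1-\chi_j)(1+(H_j-1)\chi_j)$. Summing functions that are nonzero on disjoint sets at most doubles the largest seminorm. Hence $\pi_1\psi$, and likewise $\pi_2g$, has seminorm $\lesssim\gamma^{-\alpha}$.

Each $\eta_m-\pi_m$ is $\kappa$ times a linear combination of $\pi_1\psi$, $\pi_2g$ and $w$ with bounded coefficients. So Assumption 1(i) holds for small $\kappa$.

*Order of the classes.* Let $M\ge3$. In the inner region $\varphi\ge-w/2$, so for $m\ge3$,

$$p_m\le1+\kappa w/2\le1+3\kappa g/4\le\min\{p_1,p_2\}.$$

In the outer region, $p_1,p_2\le1-3\kappa|w|/4$, and $p_m=p_3-\kappa|w|/2$ for $m\ge4$. The largest density is at least 1. It must therefore be $p_3$, and it leads by at least $\kappa|w|/2$.

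*Margin.* By these comparisons, (10) and $G\le2MS$, we have $\Delta\gtrsim|\xi|$ in the inner region and $\Delta\gtrsim|w|$ in the outer region. This also holds for $M=2$. For $t\le1$, the set $\{|\xi|\le t\}$ has volume

- $\lesssim t^{1/\alpha}$ outside $\bigcup_jA_j$;
- $\lesssim\omega_jt^{1/\alpha}$ in $A_j\setminus Q_j$;
- $\lesssim u_j^\beta\min\{1,t/(\delta u_j)\}^{1/\alpha}$ in $Q_j$.

By (8) and $\alpha\beta\le1$, we conclude that $|\{\Delta\le t\}|\le c_*t^\beta$ for all $t>0$. ∎

By Lemma 2 and (10), the best label inside a cell $E\subset Q_j$ is 1 if $\zeta_E>0$ and 2 if $\zeta_E<0$. Any other label costs at least $\kappa|\psi|/(4M)$ in (2), and

$$\int_E|\psi|\asymp|\zeta_E|\,H_ju_j\,|E|.\tag{11}$$

#### 6.2.2 Proof of Proposition 5

Take the blocks $(H_1,u_1)$ and $(1,u_2)$, where $H_1=\min\{H,u_1^{-\beta}\}$. In $Q_1$, let all $\zeta_E$ equal $\delta$. In $Q_2$, let $\zeta_E$ alternate between $\delta$ and $-1$ along the first coordinate.

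Fix $x\in Q_1\cup Q_2$ and put $\Psi(r)=\int_{B_r(x)}\psi$, so that $F_1-F_2=\kappa\Psi/4$.

*Step 1: large balls.* We claim that for $r\ge r_0/4$,

$$\Psi(r)\le-c_2\,\mathbf 1\{|B_r(x)|\le4/5\},\tag{12}$$

where $c_2>0$ does not depend on $\gamma$, $\kappa$ or $\delta$.

If $r\ge1/2+r_0$, the ball contains the inner region. Then $\Psi(r)=-\mu_2\int_{\mathcal X\setminus B_r(x)}|w|$, and (12) follows from $|\{|w|\le t\}|\lesssim t^{1/\alpha}$.

If $r<1/2+r_0$, the inner region contributes at most $-c\min\{r,1/8\}^d+C\gamma^d$, by (9). The outer region contributes nothing when $r\le1/2-r_0$, and at most $Cr_0$ otherwise. Taking first $r_0$ and then $\gamma$ small proves (12).

A ball of radius at most $r_0/4$ around $x\in Q_j$ lies in $\{w=1\}$ and misses the neighborhood of the other cube. On it, $\psi\le\delta u_jS\le2\delta u_jp_1/\kappa$. Together with (12), this gives

$$F_1(r)-F_2(r)\le\delta u_jF(r)\qquad\text{for all }r\in[0,\infty]\text{ and }x\in Q_j.\tag{13}$$

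*Step 2: small balls around $x\in Q_2$.* For $\sqrt d\,\gamma h_2\le r\le r_0/4$, we claim that

$$\int_{B_r(x)}\psi_-\ge c\,u_2r^d,\tag{14}$$

with $c$ depending only on $\alpha$ and $d$. Let $L=L(d)$ be large.

If $r\le L\gamma\ell_2$, the ball contains a cube made of $i^d$ whole cells, where

$$i=\min\big\{\lfloor r/(\sqrt d\,\bar h_2)\rfloor,\ \gamma\ell_2/\bar h_2\big\}\ge2.$$

This cube has side $\gtrsim r$, and at least a third of its cells have $\zeta_E=-1$. So (11) gives (14).

If $r>L\gamma\ell_2$, at least half of the ball is at distance at least $\gamma\ell_2$ from $Q_2$. There $\psi\le-\ell_2^\alpha\le-u_2$, which again gives (14).

For $r\le r_0/4$, we have $S=1$ on the ball, so $F(r)\le2M(2r)^d$. Combining this with (12), (14) and the above bound on the positive part of $\psi$, we obtain for all $r$

$$F_1(r)-F_2(r)\le u_2F(r)\Big(\delta-c_3\kappa\,\mathbf 1\big\{r\ge\sqrt d\,\gamma h_2,\ |B_r(x)|\le4/5\big\}\Big),\tag{15}$$

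where $c_3>0$ does not depend on $\delta$.

*Step 3: the mean of the vote.* Fix $\delta\le\min\{1,c_1/4,c_3\kappa/16\}$. By (5), we may take $C_0$ so large that $n_1\ge6$ and $2/n_1\le c_1\tau/4$.

Suppose that $\tau\ge u_1$ and $x\in Q_1$. Proposition 2 and (13) give

$$\mathbb ED\le\delta u_1+2/n_1\le c_1\tau/2.$$

Suppose next that $\lambda\ge u_2$ and $x\in Q_2$. Then $h_2\le(k/s)^{1/d}$. Either $r_1\ge r_0/4$, or $Mk/(4s)=F(r_1)\le2M(2r_1)^d$ and hence $r_1\ge h_2/16$. For small $\gamma$, both cases give $r_1\ge\sqrt d\,\gamma h_2$.

By Lemma 1, with probability at least $1/4$ we then have $\Lambda(R)\ge k/4$ and the indicator in (15) equals 1 at $r=R$. Proposition 2 yields

$$\mathbb ED\le u_2(\delta-c_3\kappa/16)+2/n_1\le c_1\tau/2.$$

*Step 4: the regret.* In either case, Proposition 4 gives

$$\mathrm P(\widehat f^{\rm ub}(x)\ne1)\ge\mathrm P(D<0)\ge c_1.$$

Cells with $\zeta_E=\delta$ fill at least half of $Q_j$, and label 1 is best on them. By (11), block $j$ contributes $\gtrsim H_ju_j\ell_j^d=H_ju_j^{1+\beta}$ to the expected regret. This equals $v(u_1)$ for $j=1$ and $u_2^{1+\beta}$ for $j=2$. ∎

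### 6.3 Proofs Related to Section 4.1

**Proof of Theorem 1.** The lower bound is Proposition 5 with $u_1=\min\{1,\tau\}$ and $u_2=\min\{1,\lambda\}$.

For the upper bound we may assume $\tau,\lambda\le1$, since the regret is at most 1. Fix $x$, and put $U=\Lambda(R)/k$. By Proposition 2, $\mathbb EU\ge1/8$ and every moment of $U$ is bounded.

Since $G\ge1$, we have $\min\{R,1\}^d\lesssim|B_R(x)|\le F(R)=MkU/s$. Smoothness gives

$$\big|F_m(R)-p_m(x)|B_R(x)|\big|\lesssim\lambda U^{\alpha/d}|B_R(x)|.$$

Summing over $m$ shows that $G(x)|B_R(x)|\lesssim(1+U^{\alpha/d})F(R)$. If $m^*$ is a best label at $x$, it follows that

$$\frac\sigma k\big(F_{m^*}(R)-F_m(R)\big)\ge\Delta_m(x)\,U-\frac{C\lambda}{G(x)}\,U^{1+\alpha/d}(1+U^{\alpha/d}).$$

By Proposition 2 and (5),

$$\mathbb E[\widehat\eta_{m^*}(x)-\widehat\eta_m(x)]\ge\Delta_m(x)/8-C\big(\tau+\lambda/G(x)\big).$$

Proposition 3 and Markov's inequality now give (3) with $t(z)=\tau+\lambda/z$.

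Apply Proposition 1 with $K=\min\{H,\tau^{-\beta}\}$. The sum there is $\lesssim K\tau^{1+\beta}+\lambda^{1+\beta}=v(\tau)+\lambda^{1+\beta}$. If $K<H$, then $v(\tau)=\tau$, and $t(K)=\tau+\lambda\tau^\beta$ obeys the same bound. ∎

**Proof of Theorem 2.** Let $u\in(0,1]$ solve

$$v(u)=(Nu^2)^{-\alpha(1+\beta)/d}.$$

The left side is the minimum of the increasing functions $u$ and $Hu^{1+\beta}$, and the right side is decreasing. Solving for each of the two functions and taking the smaller common value gives $v(u)=\Phi^{\rm ub}$.

On $\mathcal E$, all admissible parameters satisfy

$$\tau^2\lambda^{d/\alpha}\ge\frac1{\rho n\,\pi_1^{d/\alpha}}\ge\frac1{2MN}.$$

So either $\tau\ge u_1:=u$ or $\lambda\ge u_2:=(2MNu^2)^{-\alpha/d}$. Since $u_2\le1$ and $u_2^{1+\beta}\asymp\Phi^{\rm ub}$, Proposition 5 gives the lower bound.

For the upper bound, take $B=1$, $s=\rho n$ and $k=\lceil u^{-2}/2\rceil$. These are admissible because $u^{-2}\le N\le n\pi_1\le2n_{(1)}$. They give $\tau\asymp u_1$ and $\lambda\asymp u_2$, so Theorem 1 applies. ∎

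### 6.4 Proofs Related to Section 4.2

**Proof of Theorem 3.** Since $\theta(1+\beta_0)=1$, summing the geometric series shows that

$$\Phi^*\asymp\sum_{j\ge0:\,2^j\le H_*}2^j(\varepsilon2^{-j\theta})^{1+\beta}.\tag{16}$$

*Lower bound.* Use the family of Type B. Group the cells of each $Q_j$ into pairs, and give each pair the coefficients $(1,-1)$ or $(-1,1)$. By Lemma 2, all resulting distributions lie in $\mathcal P(\pi)$. The numbers $\mu_1,\mu_2$ do not depend on the signs.

Flipping one pair in $Q_j$ changes the densities only on those two cells. There $p_1\gtrsim H_j$, and it changes by $\lesssim H_ju_j$. Every other density is at least $0.99$ and changes by $\lesssim\pi_1H_ju_j$. We bound the Kullback–Leibler divergence of one observation by the $\chi^2$-divergence and use $\pi_1H_j\le1$:

$$\mathrm{KL}(\mathrm P^n,\mathrm P'^n)\lesssim n\pi_1H_ju_j^2h_j^d=NH_j^{1+d/\alpha}u_j^{2+d/\alpha}=N\varepsilon^{2+d/\alpha}\le1.$$

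The two error probabilities of any test between two laws sum to at least $e^{-\mathrm{KL}}/2$ [16, Lemma 2.6]. At an interior point of either cell, $\mathrm P$ and $\mathrm P'$ have different best labels. Averaged over independent uniform signs, any classifier therefore errs at that point with probability $\gtrsim1$. By (11), its average regret is $\gtrsim\sum_jH_ju_j^{1+\beta}$, which is the sum in (16).

*Upper bound.* We may assume $N\ge C_0$, since otherwise $\Phi^*\asymp1$. As $\mathrm P(\mathcal E^c)\lesssim e^{-N/8}\lesssim\Phi^*$, we may also condition on labels in $\mathcal E$. The quantities $l$ and $h_0$ of Section 3.3 then satisfy

$$h_0^\alpha\asymp\pi_1\varepsilon,\qquad l\,h_0^d\asymp\varepsilon^{-2},\qquad\widehat h\le1.$$

Fix $x$ and write $G=G(x)$. The average of the function $G$ over $B_{h_0}(x)$ is at least 1 and differs from $G$ by $\lesssim\varepsilon$. It is therefore $\asymp G$, and the pilot count has mean $\mu\asymp\varepsilon^{-2}G\ge G$.

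By (1), $\|\widehat G/G\|_q\lesssim1$. If the count is at least $\mu/2$, then $\widehat G\gtrsim G$, because $G\le1/\pi_1\le2n/n_{(1)}$. The opposite event has probability at most $e^{-cG}$, and on it $G/\widehat G\le G$. Hence $\|G/\widehat G\|_q\lesssim1$ as well.

Let $\widehat p_m$ be the count of class $m$ from the second sub-sample in $B_{\widehat h}(x)$, divided by $l\,|B_{\widehat h}(x)|\asymp\varepsilon^{-2}\widehat G^{2\theta-1}$. Given the first sub-sample, its bias is $\lesssim\widehat h^\alpha/\pi_1\asymp\varepsilon\widehat G^{1-\theta}$. By (1), its conditional $L_q$-error is

$$\lesssim\varepsilon\widehat G^{1-\theta}\big(1+(G/\widehat G)^{1/2}\big).$$

The moment bounds for $\widehat G/G$ and $G/\widehat G$ give $\|\widehat p_m-p_m(x)\|_q\lesssim\varepsilon G^{1-\theta}$.

The classifier maximizes $\widehat p_m$. It can choose $m$ only if one of two estimates errs by at least $G\Delta_m(x)/2$. So (3) holds with $t(z)=\varepsilon z^{-\theta}$.

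If $\beta>\beta_0$, Proposition 1 with $K=H$ gives a regret $\lesssim\varepsilon^{1+\beta}$. Otherwise take $K=H_*$. If $H_*<H$, then $t(H_*)=H_*t(H_*)^{1+\beta}$, which is comparable to the last term of (16). This completes the proof. ∎

**Proof of Corollary 1.** The upper bound follows from $\Phi^{\rm ub}\le H\varepsilon^{1+\beta}$, $\Phi^*\gtrsim\varepsilon^{1+\beta}$ and $H\le1/\pi_2$.

For the lower bound, note that $\Phi^{\rm ub}=\varepsilon^{1+\beta}\min\{H^{2(1-\theta)},N^{c'}\}$ for some $c'>0$. This settles the case $\beta\ge\beta_0$.

For $\beta<\beta_0$, compare the two minima term by term. The first terms differ by a positive power of $H$, since $2(1-\theta)>1-\theta(1+\beta)$. The second terms are

$$N^{-\alpha/(2\alpha+d/(1+\beta))}\qquad\text{and}\qquad N^{-\alpha/(2\alpha+d-\beta(\alpha+d))}.$$

They differ by a positive power of $N$, since $d/(1+\beta)>d-\beta(\alpha+d)$. ∎

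**Proof of Theorem 4.** We have $k\le n$, $k\pi_m\ge\varepsilon^{-2}$ and $k/n\asymp(\pi_1\varepsilon)^{d/\alpha}$. Let $R$ now be the $k$-NN radius of $x$ in the full sample. The volume $|B_R(x)|$ has the $\mathrm{Beta}(k,n+1-k)$ law, so $\|R^\alpha\|_q\lesssim\pi_1\varepsilon$.

Given the features, $K_m(x)$ is a sum of independent Bernoulli variables. Smoothness and (1) show that $\widetilde p_m=K_m(x)/(k\pi_m)$ satisfies $\|\widetilde p_m-p_m(x)\|_q\lesssim\varepsilon\sqrt{G(x)}$.

The classifier maximizes $\widetilde p_m\,n\pi_m/n_m$. On $\mathcal E$, this score differs from $p_m(x)$ by at most

$$2|\widetilde p_m-p_m(x)|+2G(x)\,\big|n_m/(n\pi_m)-1\big|.$$

The last term has $L_q$-norm $\lesssim G(x)(n\pi_1)^{-1/2}\le\varepsilon\sqrt{G(x)}$, because $G\le1/\pi_1$ and $n\pi_1^2\ge N\ge\varepsilon^{-2}$.

Replace the classifier by an optimal one on $\mathcal E^c$. This changes the expected regret by $\lesssim e^{-N/8}$, and the modified rule satisfies (3) with $t(z)=\varepsilon z^{-1/2}$. Apply Proposition 1, with $K=H$ for $\beta>1$ and $K=\min\{H,\varepsilon^{-2}\}$ for $\beta=1$. It gives $\varepsilon^{1+\beta}$ and $\varepsilon^2\log(2/\varepsilon)$, respectively. ∎

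## 7 Conclusion

Under the assumptions of Hang, Cai, Yang and Lin, we have determined both the AM regret of under-bagging $k$-NN and the minimax AM regret, uniformly in the priors. With one rare class, retuning makes the algorithm rate optimal. With two, no admissible choice of neighbors, sub-sample size and rounds does so. Discarding data is not the cause, since the optimal rule also uses only balanced sub-samples. A fixed number of neighbors gives the same relative accuracy everywhere, while the AM measure calls for higher accuracy where rare classes concentrate together.
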